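\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\GG}{{\mathbb S}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\FF}{{\mathcal F}}
\newcommand{\JJ}{{\mathcal J}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\s}{^\star}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\vb}{\vspace{3mm}}

\title[Quasi-stationary workload: existence and speed]{Quasi-stationary workload with two-sided L\'evy input:\\ existence and speed of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

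\begin{document}

\begin{abstract}
We study a stationary storage system fed by a non-monotone L\'evy process $X$ that drifts to $-\infty$ and may jump in both directions. Let $\mu_t$ be the joint law of the workloads at times $0$ and $t$, given that the system is busy throughout $[0,t]$. We prove that $\mu_t$ has a weak limit if and only if $\EE[X(1)e^{\theta X(1)}]=0$ for some $\theta>0$ and $X$ is not a lattice compound Poisson process with nonzero drift. If moreover some $X(t)$ has an absolutely continuous component, the convergence holds in total variation, and we analyze its speed. The error is $O(1/t)$ precisely when the $\theta$-tilted process has a finite third moment. Under a finite second moment we find the exact order of the error. Under a finite third moment, the distance between $\mu_t$ and the product of its marginals is asymptotic to a positive multiple of $t^{-2}$.
\end{abstract}

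\maketitle
\tableofcontents

\section{Introduction}
Let $X$ be a L\'evy process with jump measure $\Pi$. Throughout, $X(t)\to-\infty$ almost surely and $-X$ is not a subordinator. The workload of the storage system with net input $X$ is
\[Q(t):=X(t)+\max\Big\{Q(0),-\inf_{s\le t}X(s)\Big\}.\]
Its stationary law $\pi$ is that of $M:=\sup_{t\ge0}X(t)$. We write $\PP_\pi$ when $Q(0)$ has law $\pi$, and $\PP_y$ when $Q(0)=y$. With $T:=\inf\{t\ge0:Q(t)=0\}$, put
\[\mu_t(\dd x,\dd y):=\PP_\pi(Q(0)\in\dd x,\,Q(t)\in\dd y\mid T>t),\]
and let $\mu_t^L$ and $\mu_t^R$ be its marginals. We ask for which inputs $\mu_t$ has a limit $\mu$, called the {\it quasi-stationary distribution}, and how fast this limit is approached.

\vb

The problem comes from Mandjes, Palmowski and Rolski \cite{MPR}. They obtained $\mu$ under three hypotheses: the jumps have one sign, the Laplace exponent has an interior minimum, and its inverse (or an associated transform) extends analytically to a sector. Under hypotheses of the same form, Palmowski and Vlasiou \cite{PV} showed that the Laplace transform of $\mu_t$ converges at rate $1/t$. For a fixed initial level, the conditional limit of the position at time $t$ was studied by E.~Kyprianou \cite{EK} for the M/G/1 queue, and by Iglehart \cite{Ig} and Bertoin and Doney \cite{BD} for random walks. A.~Kyprianou and Palmowski \cite{KP} treated two classes of L\'evy processes with two-sided jumps, under regularity conditions on the tilted process. Rates of convergence were found by Polak and Rolski \cite{PR} for a birth-death process and by O\c{c}afrain \cite{Oc} for Brownian motion. Related expansions for centered random walks are given in \cite{DTW,Ta}.

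\vb

This paper makes two contributions. The first, Theorem \ref{t.exist}, settles existence for all inputs. Apart from a periodic lattice case, in which there is no limit, $\mu_t$ converges weakly exactly when $\EE[X(1)e^{\theta X(1)}]=0$ for some $\theta>0$. The stationary start matters here. If $X$ is aperiodic and has a positive exponential moment, but no such $\theta$ exists, then $\mu_t^R$ still converges, while an explicit fraction of $\mu_t^L$ escapes to infinity.

The second, Theorem \ref{t.speed}, concerns the speed in total variation. Suppose that the limit exists and that some $X(t)$ has an absolutely continuous component; for non-lattice input this is necessary for convergence in total variation. If $\int_1^\infty x^2e^{\theta x}\Pi(\dd x)<\infty$, then
\begin{equation}\label{rate}
\|\mu_t-\mu\|\asymp r(t):=\frac1t+\int_{(1,\infty)}x\min\Big\{1,\frac{x^2}t\Big\}e^{\theta x}\,\Pi(\dd x),
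\end{equation}
although $\mu_t^R$ converges at rate $1/t$. Without assuming this second moment, we prove that $\|\mu_t-\mu\|=O(1/t)$ if and only if $\int_1^\infty x^3e^{\theta x}\Pi(\dd x)<\infty$. In that case $t(\mu_t^L-\mu^L)$ and $t(\mu_t^R-\mu^R)$ have nonzero limits $\xi^L$ and $\xi^R$, and
\[t^2\big(\mu_t-\mu_t^L\otimes\mu_t^R\big)\to\tfrac23\,\xi^L\otimes\xi^R .\]
So the two workloads become independent faster than either reaches its limit. We do not determine the exact order when the tilted second moment is infinite.

\vb

Section \ref{s.prel} collects fluctuation identities and ratio limits. Section \ref{s.master} derives a master formula for two-sided input, which is exact up to an exponentially small error in total variation. The two main theorems are stated and proved in Section \ref{s.qsd}, and Section \ref{s.ex} contains examples.

\section{Preliminaries}\label{s.prel}
\subsection{L\'evy processes}
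Our general reference is \cite{Sato}. For a measure $\nu$, we write $\|\nu\|$ for its total variation norm, $\LL\nu(\beta):=\int e^{-\beta x}\nu(\dd x)$ and $\FF\nu(u):=\LL\nu(\ii u)$. The image of $\nu$ under $v\mapsto(v^-,v^+)$ is denoted by $\nu^\flat$. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$ (for large $t$, when $f$ and $g$ are functions of $t$).

\vb

{\it Exponential change of measure.} The function $\psi(\eta):=\log\EE e^{\eta X(1)}\in(-\infty,\infty]$ is lower semicontinuous, strictly convex on its domain, and tends to $\infty$ as $|\eta|\to\infty$. Let $\theta$ be its minimizer and $\gamma:=-\psi(\theta)$. Since $X$ drifts to $-\infty$, we have $\theta\ge0$; also $\gamma>0$ if and only if $\theta>0$. Let $\PP\s$ have density $e^{\theta X(t)+\gamma t}$ with respect to $\PP$ up to time $t$. Under $\PP\s$ the jump measure is $\Pi\s(\dd x)=e^{\theta x}\Pi(\dd x)$, and we denote the law of $X(t)$ by $P_t$. If $\theta>0$, then $\EE\s X(1)=\psi'(\theta-)\in(-\infty,0]$. In all cases $\inf_tX(t)=-\infty$ holds $\PP\s$-almost surely. We shall refer to the following conditions.

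\smallskip
\noindent{\bf [C]}\quad $\theta>0$ and $\EE\s X(1)=0$. Equivalently, $\EE[X(1)e^{\eta X(1)}]=0$ for some $\eta>0$.

\noindent{\bf [NS]}\quad For some $t$, the law of $X(t)$ has a nonzero absolutely continuous component.

\noindent{\bf [M$_j$]}\quad $\int_1^\infty x^j\,\Pi\s(\dd x)<\infty$.

\vb

{\it Periodicity.} Let $\sigma_{\rm G}^2$ be the Gaussian coefficient of $X$. Put $\GG:=\RR$ if $\sigma_{\rm G}>0$, and otherwise let $\GG$ be the closed group generated by the support of $\Pi$. If $\GG$ is a lattice, $X$ is a compound Poisson process on $\GG$ plus a linear drift. We call $X$ {\it periodic} if $\GG$ is a lattice and this drift is nonzero, and {\it aperiodic} in all other cases. An aperiodic process takes its values in $\GG$. Let $\ell$ be Lebesgue measure if $\GG=\RR$, and counting measure on $\GG$ otherwise.

\vb

{\it Ladder heights.} Put $D(t):=-\inf_{s\le t}X(s)$, and let $K_t$ be the $\PP\s$-law of $(D(t),X(t)+D(t))$. The Wiener--Hopf factorization states that, for $q>0$,
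\begin{equation}\label{WH}
R(q):=\int_0^\infty e^{-qt}K_t\,\dd t=\hat U_q\otimes U_q,
\end{equation}
where the ladder potential measures $U_q$ and $\hat U_q$ are given by
\begin{equation}\label{fristedt}
\begin{split}
\log\LL U_q(\beta)&=\int_0^\infty\EE\s\big[e^{-qt-\beta X(t)}-e^{-t};X(t)>0\big]\frac{\dd t}t,\\
\log\LL\hat U_q(\alpha)&=\int_0^\infty\EE\s\big[e^{-qt+\alpha X(t)}-e^{-t};X(t)\le0\big]\frac{\dd t}t.
\end{split}
\end{equation}
See \cite[Ch.~9]{Sato}, or \cite[Section 2]{IM} for a summary that includes compound Poisson processes. The measure $U_q$ is a multiple of the $\PP\s$-law of $\sup_{s\le e_q}X(s)$, with $e_q$ an independent exponential time of rate $q$. As $q\downarrow0$, the measures $U_q,\hat U_q$ increase to the renewal measures $U=U_0$ and $\hat U=\hat U_0$. Formula (\ref{fristedt}) remains valid, and finite, for $q=0$ and $\alpha,\beta>0$. We put
\[V(y):=U[0,y),\qquad \hat V(x):=\hat U[0,x).\]
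Differentiation in $q$ gives $-R'(q)=R(q)*\int_0^\infty e^{-qt}P_t^\flat\,\dd t$. By Laplace inversion and weak continuity,
\begin{equation}\label{rec}
tK_t=\int_0^tK_s*P_{t-s}^\flat\,\dd s,\qquad t>0.
\end{equation}

Let $G:=\inf\{t:\sup_{s\le t}X(s)=M\}$. By the same references, under $\PP$ the pair $(G,M)$ is infinitely divisible on $\RR_+^2$, with no drift and with L\'evy measure $t^{-1}\PP(X(t)\in\dd y)\,\dd t$ on $\{t,y>0\}$. Comparing its Laplace exponent with (\ref{fristedt}), we find $C_\pi\in(0,\infty)$ such that
\begin{equation}\label{GM}
\EE e^{(\gamma-q)G+(\theta-b)M}=C_\pi\,\LL U_q(b),\qquad q\ge0,\ b>0.
\end{equation}
In particular $\pi\s(\dd x):=e^{\theta x}\pi(\dd x)$ equals $C_\pi U_\gamma$, and is a finite measure.

\vb

{\it Busy period.} By quasi-left-continuity, $\{T>t\}=\{D(t)<Q(0)\}$ almost surely. Hence
\begin{equation}\label{J}
J_t:=e^{\gamma t}\,\PP_\pi\big((Q(0),Q(t))\in\cdot\,,T>t\big)=\JJ K_t,
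\end{equation}
where the linear map $\JJ$ is defined by
\[(\JJ\nu)(f):=\iint\one_{\{z<x\}}e^{-\theta(x-z+w)}f(x,x-z+w)\,\nu(\dd z,\dd w)\,\pi\s(\dd x).\]
Note that $\|\JJ\nu\|\le\|\pi\s\|\int e^{-\theta w}|\nu|(\dd z,\dd w)$. We put $Z_t:=\|J_t\|$, so that $\mu_t=J_t/Z_t$.

Next, let $M':=\sup_{s\ge t}X(s)-X(t)$. Then $\{G>t\}=\{M'>\sup_{s\le t}X(s)-X(t)\}$, and on this event $M=M'+X(t)$. Reversing time on $[0,t]$ gives the following identity (cf.\ \cite{IM}):
\begin{equation}\label{rev}
\PP_\pi(Q(t)\in\dd y,\,T>t)=\PP(M\in\dd y,\,G>t).
\end{equation}

\subsection{Ratio limit results}
In this subsection $X$ is aperiodic. Define the positive continuous function
\[p(t):=\EE\s e^{-|X(t)|}\Big/\int e^{-|x|}\ell(\dd x).\]
The first lemma is a version of Stone's ratio limit theorem \cite{St}. Its proof uses an idea of Chung and Erd\H{o}s \cite{CE}.

\begin{lemma}\label{l.ratio}
As $t\to\infty$, the following hold.
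\begin{itemize}
\item[(i)] $\EE\s f(X(t))/p(t)\to\int f\,\dd\ell$ for every $\ell$-a.e.\ continuous Borel function $f$ on $\GG$ such that $|f(x)|\le Ce^{-\varepsilon|x|}$ for some $\varepsilon>0$.
\item[(ii)] $p(t+s)/p(t)\to1$, locally uniformly in $s\in\RR$.
\item[(iii)] Under {\rm[NS]}, $P_t/p(t)\to\ell$ in total variation on bounded sets.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $\varepsilon\in(0,1]$, and put $w(x):=e^{-\varepsilon|x|}$ and $n(t):=\EE\s w(X(t))$. We have $\EE\s e^{\eta X(1)}\ge1$ for all real $\eta$. So Cram\'er's theorem, which needs no moment assumption \cite[Thm.~2.2.3]{DZ}, gives $\PP\s(|X(t)|<\delta t)=e^{-o(t)}$ for each $\delta>0$. Thus $n(t)=e^{-o(t)}$.

Let $\zeta$ be independent of $X$ and of one of two kinds. Either its law is $\Pi\s(\cdot\cap I)/\lambda$, where $I\not\ni0$ is a compact interval with $\lambda:=\Pi\s(I)>0$; or $\sigma_{\rm G}>0$ and $\zeta$ is a nonzero constant. Then $\EE\s f(X(t)+\zeta)=\EE\s[L_tf(X(t))]$, with respectively
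\[L_t=\frac{N_t}{\lambda t},\qquad L_t=\exp\Big(\frac{\zeta B(t)}{\sigma_{\rm G}t}-\frac{\zeta^2}{2\sigma_{\rm G}^2t}\Big).\]
Here $N_t$ counts the jumps in $I$ up to time $t$, and $\sigma_{\rm G}B$ is the Gaussian part of $X$. In both cases $\EE\s[|L_t-1|;|L_t-1|>\delta]$ decays exponentially for every $\delta>0$. Consequently
\begin{equation}\label{shift}
\EE\s f(X(t)+\zeta)=\EE\s f(X(t))+o(n(t))\qquad\text{if }|f|\le Cw.
\end{equation}

The measures $P_t/n(t)$ are locally bounded. Let $\nu$ be their vague limit along a sequence of times tending to infinity. By (\ref{shift}), $\nu$ is invariant under convolution with the law of each $\zeta$. Shrinking $I$ to a point shows that $\nu$ is invariant under translations by $\GG$. So $\nu$ is a nonnegative multiple of $\ell$.

Now fix one $\zeta$. It has constant sign, so $\EE\s e^{\pm\varepsilon\zeta}\ne1$. For $f=w\one_{(A,\infty)}$ with $A>0$,
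\[\big|\EE\s f(x+\zeta)-f(x)\EE\s e^{-\varepsilon\zeta}\big|\le Ce^{-\varepsilon A}\one_{\{|x-A|\le C\}}.\]
With (\ref{shift}) this gives $\limsup\EE\s f(X(t))/n(t)\le Ce^{-\varepsilon A}$ along our sequence. The half-line $(-\infty,-A)$ is treated likewise. Hence the probability measures $wP_t/n(t)$ are tight along the sequence, and converge weakly to $w\ell/\int w\,\dd\ell$. This limit does not depend on the sequence. Testing against $e^{-|x|}/w(x)$ gives $n(t)\sim p(t)\int w\,\dd\ell$, and (i) follows.

(ii) Let now $N_t$ count the jumps of modulus greater than $1$, and let $\lambda$ be their rate. Fix $s>0$, and let $\zeta$ be an independent copy of $X(s)$ with these jumps removed. Then
\[n(t+s)=\EE\s[L_tw(X(t)+\zeta)],\qquad L_t=e^{-\lambda s}(1+s/t)^{N_t},\]
and $L_t$ has the same concentration property as before. Since $\zeta$ has all exponential moments, $x\mapsto\EE\s w(x+\zeta)$ is continuous and bounded by $Cw$. It has the same $\ell$-integral as $w$. So (i) gives $n(t+s)\sim n(t)$. Local uniformity follows from the uniform convergence theorem for slowly varying functions.

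(iii) The mass of the singular part of $P_s$ tends to $0$ as $s\to\infty$, and a convolution of two densities is lower semicontinuous. So for $\delta>0$ there are $s$ and a continuous, compactly supported $f\ge0$ with $P_s(\dd x)\ge f(x)\dd x$ and $\int f\,\dd\ell>1-\delta$. Then $P_t/p(t)$ dominates the density $\EE\s f(x-X(t-s))/p(t)$, which converges pointwise to $\int f\,\dd\ell$. The masses of bounded intervals converge by (i), and Scheff\'e's argument applies.
\end{proof}

\begin{lemma}\label{l.sub}
We have
\[\lim_{A\to\infty}\limsup_{t\to\infty}\frac1{p(t)}\int_A^t\frac{p(s)}s\,p(t-s)\,\dd s=0.\]
\end{lemma}

\begin{proof}
By (\ref{rec}) and Lemma \ref{l.ratio}, for large $s$,
\[sK_s([0,2]^2)\ge\int_0^1K_v([0,1]^2)P_{s-v}([-1,1])\,\dd v\ge cp(s).\]
Choose $u,b>0$ with $\PP\s(-b\le X(u)<-4)>0$. The event
\[F_s:=\{D(s)\le2,\ |X(s)|\le2,\ -b\le X(s+u)-X(s)<-4\}\]
then has $\PP\s$-probability at least $cp(s)/s$. On $F_s$ we have $|X(s+u)|\le b+2$, and $\tau:=\inf\{v:X(v)<-2\}$ lies in $[s,s+u]$. Hence, for large $A$,
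\[c\int_A^t\frac{p(s)}sp(t-s)\,\dd s\le\int_A^t\EE\s\big[e^{-|X(t+u)|};F_s\big]\dd s\le u\,\EE\s\big[e^{-|X(t+u)|};\tau\ge A\big].\]
The Markov property at time $A$, Lemma \ref{l.ratio} and Fatou's lemma give
\[\liminf_{t\to\infty}\EE\s\big[e^{-|X(t+u)|};\tau<A\big]\big/\EE\s e^{-|X(t+u)|}\ge\PP\s(\tau<A).\]
So the upper limit in the statement is at most $C\,\PP\s(\tau\ge A)$, which tends to $0$.
\end{proof}

The next step is familiar from the theory of subexponential densities \cite{CNW}.

\begin{lemma}\label{l.volt}
Let $a\ge0$ be bounded and measurable, with $a(t)/p(t)\to a_\infty<\infty$. Let $g$ be a finite measure on $[0,\infty)$ whose restriction to $(0,\infty)$ has the density
\[g(t)=\frac1t\int_{[0,t]}a(t-s)\,g(\dd s).\]
Then $\lim_{A\to\infty}\limsup_{t\to\infty}p(t)^{-1}\int_A^ta(t-s)g(s)\,\dd s=0$, and $tg(t)/p(t)\to a_\infty\|g\|$.
\end{lemma}

\begin{proof}
The function $S(t):=\sup_{0<s\le t}sg(s)/p(s)$ is finite, and $a\le Cp$. Split the integral defining $g(t)$ at a large fixed $A$. Lemmas \ref{l.ratio}(ii) and \ref{l.sub} give $tg(t)/p(t)\le C+S(t)/2$ for all large $t$, so $S$ is bounded. The first claim now follows from Lemma \ref{l.sub}. The integral over $[0,A]$, divided by $p(t)$, tends to $a_\infty g([0,A])$, which gives the second.
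\end{proof}

\section{Master formula}\label{s.master}
We describe the measure $J_t$ of (\ref{J}) in two ways. The first description gives only the leading term, but needs no moments.

\begin{proposition}\label{p.vague}
If $X$ is aperiodic, then vaguely on $[0,\infty)^2$,
\[\frac t{p(t)}J_t(\dd x,\dd y)\to\hat V(x)\pi\s(\dd x)\,e^{-\theta y}V(y)\ell(\dd y).\]
Under {\rm[NS]} the convergence holds in total variation on bounded sets.
\end{proposition}

\begin{proof}
Let $f$ be continuous with compact support. Then $(\JJ\nu)(f)$ depends only on the restriction of $\nu$ to a bounded set. Apply Lemma \ref{l.volt} with $g(t)=\int e^{-z-w}K_t(\dd z,\dd w)$ and $a(t)=\EE\s e^{-|X(t)|}$. It shows that the part $s>A$ of (\ref{rec}), divided by $p(t)$, has vanishing mass on bounded sets when first $t\to\infty$ and then $A\to\infty$.

For $s\le A$, write $Y:=x-z+w+X(t-s)$. Then
\[\JJ(K_s*P_{t-s}^\flat)(f)=\iint\one_{\{z<x\}}\EE\s\big[e^{-\theta Y}f(x,Y);Y>w\big]K_s(\dd z,\dd w)\,\pi\s(\dd x).\]
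By Lemma \ref{l.ratio}, the expectation divided by $p(t)$ is uniformly bounded and tends to $\int_{y>w}e^{-\theta y}f(x,y)\ell(\dd y)$. Integrate over $s\le A$, let $A\to\infty$, and use $\int_0^\infty K_s\,\dd s=\hat U\otimes U$. Under [NS], Lemma \ref{l.ratio}(iii) makes this argument uniform over Borel functions $|f|\le1$ that vanish outside a fixed bounded set.
\end{proof}

For the rest of this section assume [C], [NS] and [M$_2$]. Put $\sigma^2:=\EE\s X(1)^2$. For $0\le\Re s\le\theta$ we have $\EE\s e^{-sX(t)}=e^{t\varphi(s)}$, where
\begin{equation}\label{phi}
\varphi(s)=\tfrac12\sigma_{\rm G}^2s^2+\int(e^{-sx}-1+sx)\,\Pi\s(\dd x).
\end{equation}
As $s\to0$ in this strip, $\varphi(s)\sim\sigma^2s^2/2$. Fix $\varepsilon\in(0,\theta/3)$ such that
\begin{equation}\label{quad}
|\varphi(s)-\sigma^2s^2/2|\le\sigma^2|s|^2/100\qquad\text{for }|s|\le3\varepsilon,\ \Re s\ge0.
\end{equation}
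Let $\Sigma:=\{q\ne0:|\arg q|<5\pi/6\}$. For small $q\in\Sigma$ put $s_0:=\sqrt{2q}/\sigma$. The disc $|s-s_0|\le|s_0|/10$ lies in $\{\Re s>0\}$. By Rouch\'e's theorem it contains exactly one root $\Phi(q)$ of $\varphi(s)=q$, and this root is simple. Thus $\Phi$ is analytic, $\Re\Phi>0$, and $\Phi(q)\sim\sqrt{2q}/\sigma$. We set $\Phi(0):=0$.

As in \cite{MPR,PV}, we invert Laplace transforms along a wedge \cite{Do}. For $\varrho>0$, let $\mathcal C$ be the path formed by the segments from $\varrho e^{-3\pi\ii/4}$ to $0$ and from $0$ to $\varrho e^{3\pi\ii/4}$. For $F$ with values in a Banach space put
\[I_t[F]:=\frac1{2\pi\ii}\int_{\mathcal C}e^{qt}F(q)\,\dd q.\]
We use three standard facts.
\begin{itemize}
\item[(I1)] If $F$ is analytic near the disc $|q|\le\varrho$, then $\|I_t[F]\|\le Ce^{-ct}\sup_{|q|\le\varrho}\|F(q)\|$. (Move $\mathcal C$ to the chord joining its ends.)
\item[(I2)] If $\|F(q)\|\le|q|^a$ with $a\ge0$, then $\|I_t[F]\|\le Ct^{-a-1}$. If $F$ is bounded and $o(|q|^a)$ at $0$, then $I_t[F]=o(t^{-a-1})$.
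\item[(I3)] Up to errors $O(e^{-ct})$, we have $I_t[q^a]=t^{-a-1}/\Gamma(-a)$ and $I_t[e^{-v\sqrt{2q}}]=v(2\pi t^3)^{-1/2}e^{-v^2/(2t)}$. The second formula and its derivative in $v$ hold uniformly in $v\ge0$.
\end{itemize}

\begin{theorem}[Master formula]\label{t.master}
Assume {\rm[C]}, {\rm[NS]} and {\rm[M$_2$]}. There are $\varrho,\Phi_0>0$ and complex measures $a_q,W_q$ on $\RR_+$ with the following properties.
\begin{itemize}
\item[(i)] The measures $e^{\Phi_0z/2}a_q(\dd z)$ and $W_q$ are analytic in $q$ near the disc $|q|\le\varrho$, for the total variation norm. Also $W_q(\RR_+)=1$, $a_0$ is real, and $a_0(\RR_+)>0$.
\item[(ii)] Define the function $h(q,s)$ of $x\ge0$ by
\[h(q,s)(x):=(\Phi_0-s)\int_{[0,x)}e^{-s(x-z)}a_q(\dd z).\]
Then, in total variation,
\begin{equation}\label{master}
J_t=I_t\big[h(q,\Phi(q))\pi\s\otimes W_q\big]+O(e^{-ct}).
\end{equation}
\item[(iii)] $\partial_sh(0,0)=-c_0\hat V$ for some $c_0>0$. For $0\le q\le\varrho$, the measure $W_q$ has a density proportional to $e^{-\theta y}\int_{[0,y)}e^{\Phi(q)(y-w)}U_q(\dd w)$.
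\end{itemize}
\end{theorem}

The proof separates the root $\Phi(q)$ from both Wiener--Hopf factors. For random walks, this device goes back to Borovkov \cite{Bo}.

\begin{proof}
{\it Step 1: high frequencies.} Let $\chi$ be smooth, real and even, equal to $1$ on $[-\varepsilon,\varepsilon]$ and supported in $[-2\varepsilon,2\varepsilon]$. Put $k:=\FF^{-1}\chi$, and for $0\le\delta\le\varepsilon$ put $P_t^\delta(\dd x):=e^{-\delta x-t\varphi(\delta)}P_t(\dd x)$. We claim that for some $c_1\in(0,1/2)$, uniformly in $\delta$,
\begin{equation}\label{high}
\|P_t^\delta-P_t^\delta*k\|\le Ce^{-2c_1t},\qquad \Re\varphi(\delta+\ii u)\le\varphi(\delta)-2c_1\quad(|u|\ge\varepsilon).
\end{equation}
By [NS] there are $t_0$ and a bounded, compactly supported $f\ge0$ with positive integral such that $P_{t_0}^\delta=f\,\dd x+\nu_\delta$ with $\nu_\delta\ge0$ for all these $\delta$. On $|u|\ge\varepsilon$, both $|\FF P_{t_0}^\delta|$ and $|\FF\nu_\delta|$ are at most
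\[\lambda:=1-\|f\|_1+\sup_{|u|\ge\varepsilon}|\FF f(u)|<1.\]
This proves the second bound. The measure $F_n:=P_{nt_0}^\delta-\nu_\delta^{*n}$ has a density, and $|\FF F_n|\le n\lambda^{n-1}|\FF f|$ on $|u|\ge\varepsilon$. By Plancherel's theorem, $g_n:=F_n-F_n*k$ satisfies $\|g_n\|_2\le Cn\lambda^n$. Also $\int|xg_n(x)|\dd x\le Cn$. Hence
\[\|g_n\|_1\le(2A)^{1/2}\|g_n\|_2+Cn/A,\]
which is exponentially small for $A=\lambda^{-n}$. Since $\|\nu_\delta^{*n}\|\le\lambda^n$, the first bound holds for $t=nt_0$. It extends to all $t$ by convolution. From now on fix $\delta\in(0,\varepsilon)$ with $\varphi(\delta)\le c_1$.

\smallskip
{\it Step 2: the resolvent.} For small $|q|$ define a measure $B_q$ on $\RR$ by
\[e^{-\delta x}B_q(\dd x):=\FF^{-1}\Big[\frac{\chi(u)}{\varphi(\delta+\ii u)-q}\Big]-\int_0^\infty e^{(\varphi(\delta)-q)t}(P_t^\delta-P_t^\delta*k)\,\dd t.\]
The function $\varphi(\delta+\ii u)$ is smooth, and by (\ref{quad}) it has no zero on the support of $\chi$. With (\ref{high}), this shows that the right-hand side is a finite measure, analytic in $q$ near $0$ and real for real $q$. Moreover $\LL B_q(s)=1/(\varphi(s)-q)$ on $\Re s=\delta$.

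Let $q>0$ be small. The measure $N_q:=\int_0^\infty e^{-qt}P_t\,\dd t$ has transform $1/(q-\varphi(s))$ on $\Re s=0$. By (\ref{quad}) and (\ref{high}), $\Phi(q)$ is the only zero of $q-\varphi$ in the strip $0\le\Re s\le\delta$, and $|q-\varphi|\ge c_1$ on the part where $|\Im s|\ge\varepsilon$. Move the inversion integral of $e^{\eta s^2}/(q-\varphi(s))$ across the strip, and let the smoothing parameter $\eta$ decrease to $0$. The residue theorem gives
\begin{equation}\label{res}
N_q(\dd x)=\Phi'(q)e^{\Phi(q)x}\,\dd x-B_q(\dd x).
\end{equation}

\smallskip
{\it Step 3: the factors near $q=0$.} Let $B_q^+$ be the restriction of $B_q$ to $(0,\infty)$, and $B_q^-$ the reflection of its restriction to $(-\infty,0]$. Write $\Phi=\Phi(q)$. By (\ref{fristedt}) and (\ref{res}), for $\alpha>0$ and $\beta\ge\theta$,
\[\partial_q\log\LL\hat U_q(\alpha)=-\frac{\Phi'}{\alpha+\Phi}+\LL B_q^-(\alpha),\qquad
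\partial_q\log\LL U_q(\beta)=-\frac{\Phi'}{\beta-\Phi}+\LL B_q^+(\beta).\]
Fix a small $q_0>0$, with $\Phi_0:=\Phi(q_0)<\delta$. Using convolution exponentials, put
\[\bar a_q:=\hat U_{q_0}*\exp\int_{q_0}^qB_v^-\,\dd v,\qquad b_q:=U_{q_0}*\exp\int_{q_0}^qB_v^+\,\dd v.\]
The martingale $e^{-\Phi_0X(t)-q_0t}$ gives $\PP\s(D(e_{q_0})>z)\le e^{-\Phi_0z}$, so $\hat U_{q_0}$ integrates $e^{\Phi_0z/2}$. Therefore $\bar a_q$ and $b_q$ are analytic for $|q|<q_0$ in the convolution algebras with weights $e^{\Phi_0z/2}$ and $e^{-\theta w}$, respectively.

Write $E_s(\dd z):=e^{-sz}\one_{\{z>0\}}\dd z$ and $d:=\Phi_0-\Phi$. Integrating the two differential equations gives, for $0\le q<q_0$,
\begin{equation}\label{factors}
\hat U_q=\bar a_q*(\delta_0+dE_\Phi),\qquad U_q=b_q*(\delta_0+dE_{-\Phi_0}),
\end{equation}
where $\delta_v$ is the unit mass at $v$. For $v>0$, restrict $(\delta_0+dE_\Phi)\otimes(\delta_0+dE_{-\Phi_0})$ to $\{z<v\}$ and take its image under $(z,w)\mapsto v-z+w$. The image has Laplace transform
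\[e^{-\beta v}\Big(1+d\,\frac{e^{(\beta-\Phi)v}-1}{\beta-\Phi}\Big)\frac{\beta-\Phi}{\beta-\Phi_0}=e^{-\beta v}+\frac{de^{-\Phi v}}{\beta-\Phi_0},\]
so it equals $\delta_v+de^{-\Phi v}E_{-\Phi_0}$.

The measure $e^{-\theta y}(b_q*E_{-\Phi_0})(\dd y)$ has mass $n_q:=\LL b_q(\theta)/(\theta-\Phi_0)$. By the exponential form of $b_q$, this mass never vanishes, and it is positive for real $q$. Let $W_q$ be this measure divided by $n_q$, and let $a_q:=n_q\bar a_q$. Then (i) holds, and (iii) follows from (\ref{factors}) with $c_0=n_0$. The computation of the image, together with (\ref{WH}) and (\ref{factors}), gives
\begin{equation}\label{local}
\JJ R(q)=\JJ(\bar a_q\otimes b_q)+h(q,\Phi(q))\pi\s\otimes W_q,\qquad0<q<q_0.
\end{equation}
The first term on the right is analytic for $|q|<q_0$.

\smallskip
{\it Step 4: inversion.} Put $\lambda_t:=t^{-1}(1-e^{-t})^2(P_t*k)^\flat$ and $\Lambda(q):=\int_0^\infty e^{-qt}\lambda_t\,\dd t$. By Frullani's integral, $\Lambda(q)=g_q^\flat$, where
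\[\FF g_q(u)=-\chi(u)\log\big(1-(1+q-\varphi(\ii u))^{-2}\big).\]
By (\ref{quad}), $q-\varphi(\ii u)\notin(-\infty,0]$ for $q\in\Sigma$ and $|u|\le2\varepsilon$. The function $\varphi(\ii u)$ is continuously differentiable, and $\|g\|_1\le C(\|\FF g\|_2+\|(\FF g)'\|_2)$ for any $g$. So $\Lambda$ extends analytically to $\Sigma$, and $\|\Lambda(q)\|=O(|q|^{-2})$ at infinity.

Let $(K_t^0)$ be the convolution, in time and space, of $(K_t)$ with the convolution exponential of $(-\lambda_t)$. It is weakly continuous and locally bounded in norm. For $\Re q>0$ its Laplace transform is $R^0(q):=R(q)*\exp(-\Lambda(q))$. Differentiating in $q$, as for (\ref{rec}), we get
\[tK_t^0=\int_0^tK_s^0*\big(P_{t-s}^\flat-(t-s)\lambda_{t-s}\big)\,\dd s.\]
By (\ref{high}), $\|P_t^\flat-t\lambda_t\|\le Ce^{-2c_1t}$. Thus $y(t):=e^{2c_1t}\|K_t^0\|$ satisfies $ty(t)\le C\int_0^ty(s)\dd s$, and grows at most polynomially by Gronwall's lemma. Hence $\|K_t^0\|=O(e^{-c_1t})$, and $R^0$ is bounded and analytic on $\Re q>-c_1/2$.

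It follows that $R=R^0*\exp\Lambda$ extends analytically to $\Sigma\cap\{\Re q>-c_1/2\}$, with $\|R-R^0\|=O(|q|^{-2})$ at infinity. Identity (\ref{local}) extends to all small $q\in\Sigma$, and shows that $\JJ R$ is bounded there. Laplace inversion gives
\[J_t=\JJ K_t^0+\frac1{2\pi\ii}\int_{\Re q=1}e^{qt}\JJ\big(R(q)-R^0(q)\big)\,\dd q.\]
Take $\varrho$ small, and move the line to the path consisting of $\mathcal C$ and the two vertical half-lines leading from its ends away from the real axis. The half-lines contribute $O(e^{-ct})$. By (I1), so do the integrals of $\JJ R^0$ and $\JJ(\bar a_q\otimes b_q)$ over $\mathcal C$. What remains is (\ref{master}).
\end{proof}

\section{Quasi-stationary distribution}\label{s.qsd}
\subsection{Existence}
For $\theta>0$ define the probability measures
\[\mu^L(\dd x):=C_L^{-1}e^{\theta x}\hat V(x)\,\pi(\dd x),\qquad\mu^R(\dd y):=C_R^{-1}e^{-\theta y}V(y)\,\ell(\dd y),\qquad\mu:=\mu^L\otimes\mu^R.\]
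The proof below shows that the normalizing constants $C_L,C_R$ are finite for aperiodic $X$.

\begin{theorem}\label{t.exist}
Let $X$ be a L\'evy process that drifts to $-\infty$ and is not the negative of a subordinator.
\begin{itemize}
\item[(i)] The laws $\mu_t$ converge weakly to a probability measure if and only if $X$ is aperiodic and satisfies {\rm[C]}. The limit is then $\mu$.
\item[(ii)] Let $X$ be aperiodic. If $\theta=0$, then $\mu_t\to0$ vaguely. If $\theta>0$, then $\mu_t^R\to\mu^R$ weakly and $\mu_t\to m\mu$ vaguely, where
\[m:=1-\exp\Big(-\int_0^\infty\frac{1-e^{-\gamma t}}t\,\PP\s(X(t)>0)\,\dd t\Big)\in(0,1].\]
\item[(iii)] Let $\GG=\RR$ and assume {\rm[C]}. If {\rm[NS]} holds, then $\|\mu_t-\mu\|\to0$. Otherwise $\mu_t$ and $\mu$ are mutually singular for every $t$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with (ii), for $\theta>0$. For $b>0$ put $g_b(\dd t):=\EE[e^{\gamma G+(\theta-b)M};G\in\dd t]$. Differentiating (\ref{GM}) in $q$ shows that $g_b$ satisfies the equation of Lemma \ref{l.volt}, with $a(t)=\EE\s[e^{-bX(t)};X(t)>0]$. Hence
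\[\frac{tg_b(t)}{p(t)}\to C_\pi\LL U(b)\int_{y>0}e^{-by}\ell(\dd y)=C_\pi\int e^{-by}V(y)\ell(\dd y).\]
By Lemma \ref{l.ratio}(ii), $p(t+u)\le Ce^{\gamma u/2}p(t)$ for large $t$ and all $u\ge0$. So (\ref{rev}) and dominated convergence give
\[e^{\gamma t}\EE_\pi\big[e^{(\theta-b)Q(t)};T>t\big]=\int_0^\infty e^{-\gamma u}g_b(t+u)\,\dd u\sim\frac{C_\pi}\gamma\frac{p(t)}t\int e^{-by}V(y)\ell(\dd y).\]
Taking $b=\theta$, we find
\begin{equation}\label{Z}
Z_t\sim\frac{C_\pi C_R}\gamma\,\frac{p(t)}t.
\end{equation}
Taking $b\ge\theta$ shows that $\mu_t^R\to\mu^R$ weakly.

Next we integrate $e^{\gamma t}\EE_\pi[e^{(\theta-b)Q(t)};T>t]$ over $t>0$ in two ways, first by (\ref{J}), and then by (\ref{rev}) and (\ref{GM}):
\[\LL U(b)\iint_{z<x}e^{-b(x-z)}\hat U(\dd z)\,\pi\s(\dd x)=\frac{C_\pi}\gamma\big(\LL U(b)-\LL U_\gamma(b)\big).\]
Divide by $\LL U(b)$ and let $b\downarrow0$. By (\ref{fristedt}) and monotone convergence,
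\begin{equation}\label{CL}
\frac{\gamma C_L}{C_\pi}=1-\lim_{b\downarrow0}\frac{\LL U_\gamma(b)}{\LL U(b)}=m.
\end{equation}
Proposition \ref{p.vague} and (\ref{Z}) now give $\mu_t\to m\mu$ vaguely.

If $\theta=0$, the law $g$ of $G$ satisfies the equation of Lemma \ref{l.volt} with $a(t)=\PP(X(t)>0)$. Here $a(t)/p(t)\to\infty$ by Lemma \ref{l.ratio}(i). Restricting the integral in that equation to a bounded interval shows that $tg(t)/p(t)\to\infty$. Since $Z_t\ge\int_t^{t+1}g(s)\dd s$, also $tZ_t/p(t)\to\infty$. So $\mu_t\to0$ vaguely, by Proposition \ref{p.vague}.

(i) By Rogozin's criterion \cite[Thm.~48.1]{Sato}, $\int_1^\infty t^{-1}\PP\s(X(t)>0)\dd t$ is finite exactly when $X$ drifts to $-\infty$ under $\PP\s$. For $\theta>0$, therefore, $m=1$ if and only if $\EE\s X(1)=0$. With (ii), this settles the aperiodic case. If $X$ is periodic, with $\GG=\Delta\mathbb Z$ and drift $v\ne0$, then $\int e^{2\pi\ii(y-x)/\Delta}\mu_t(\dd x,\dd y)=e^{2\pi\ii vt/\Delta}$. This has no limit.

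(iii) Under [NS], Proposition \ref{p.vague} and (\ref{Z}) give convergence in total variation on bounded sets, which suffices because $\mu$ is a probability measure. If [NS] fails, $y-x$ has a singular law under $\mu_t$ and an absolutely continuous law under $\mu$.
\end{proof}

\subsection{Speed of convergence}
Recall the function $r(t)$ from (\ref{rate}). In this subsection all limits of measures are in total variation.

\begin{theorem}\label{t.speed}
Let $X$ be as in Theorem \ref{t.exist}, and assume {\rm[C]} and {\rm[NS]}.
\begin{itemize}
\item[(i)] Under {\rm[M$_2$]},
\[\|\mu_t-\mu\|\asymp\|\mu_t^L-\mu^L\|\asymp r(t),\qquad t(\mu_t^R-\mu^R)\to\xi^R:=-\tfrac32\,\partial_qW_q\big|_{q=0}\ne0.\]
\item[(ii)] $\|\mu_t-\mu\|=O(1/t)$ if and only if {\rm[M$_3$]} holds.
\item[(iii)] Under {\rm[M$_3$]}, the signed measure $\xi^L$ defined in {\rm(\ref{xiL})} is nonzero, and
\[t(\mu_t-\mu)\to\xi^L\otimes\mu^R+\mu^L\otimes\xi^R,\qquad t^2\big(\mu_t-\mu_t^L\otimes\mu_t^R\big)\to\tfrac23\,\xi^L\otimes\xi^R.\]
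\end{itemize}
\end{theorem}

When the minimum of $\psi$ is interior, as in \cite{MPR,PV}, there is a full expansion. For Laplace transforms in the one-sided case, this possibility was noted in \cite[Remark 8]{PV}.

\begin{corollary}\label{c.exp}
Assume {\rm[NS]}, and that $\psi(\eta)<\infty$ for some $\eta>\theta$. Then {\rm[C]} and {\rm[M$_3$]} hold, and there are finite signed measures $\xi_j$ such that, for every $n$,
\[\Big\|\mu_t-\mu-\sum_{j=1}^nt^{-j}\xi_j\Big\|=O(t^{-n-1}).\]
\end{corollary}

The proof of Theorem \ref{t.speed} needs two lemmas. The first compares $\pi\s$ with the jump measure.

\begin{lemma}\label{l.mom}
Let $\theta>0$. Let $\omega\ge0$ be nondecreasing on $\RR_+$, with $\omega(\lambda x)\le\lambda^3\omega(x)$ for $\lambda\ge1$. Then, with constants that do not depend on $\omega$,
\[\omega(1)+\int\omega\,\dd\pi\s\asymp\omega(1)+\int_{(1,\infty)}\omega\,\dd\Pi\s.\]
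\end{lemma}

\begin{proof}
Since $\pi\s=C_\pi U_\gamma$, it is a multiple of the $\PP\s$-law of $S:=\sup_{s\le e_\gamma}X(s)$. Let $\zeta_1,\dots,\zeta_N$ be the jumps larger than $1$ before time $e_\gamma$. Let $S'$ be the supremum over $[0,e_\gamma]$ of the modulus of the process with these jumps removed. Under $\PP\s$ the negative jumps have an exponentially bounded tail, so $S'$ has all moments. The number $N$ is geometric and independent of the jump sizes.

We have $S\le S'+\sum_{i\le N}\zeta_i$, and $\zeta_1\le S+S'$ on $\{N\ge1\}$. Apply $\omega$ to both inequalities and take expectations, using $\omega(x_1+\dots+x_n)\le n^3\sum_i\omega(x_i)$ and $\omega(S')\le\omega(1)(1+S'^3)$.
\end{proof}

For $t\ge1$ define
\[\sigma_t^2:=\sigma_{\rm G}^2+\int_{x\le\sqrt t}x^2\,\Pi\s(\dd x),\qquad u_t(x):=x\big(1-e^{-x^2/(2\sigma_t^2t)}\big),\]
where $t$ is taken so large that $\sigma_t>0$. Under [C] and [M$_2$] we have $\sigma_t\to\sigma$, and $u_t(x)\asymp x\min\{1,x^2/t\}$ uniformly in $x$. Lemma \ref{l.mom} then gives
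\begin{equation}\label{ut}
\int(1+x)^2\pi\s(\dd x)<\infty,\qquad\frac1t+\int u_t\,\dd\pi\s\asymp r(t).
\end{equation}

Put $h_j(q):=\partial_s^jh(q,0)/j!$, with $h$ as in Theorem \ref{t.master}. For $|q|\le\varrho$ and bounded $s$ with $\Re s\ge0$,
\begin{equation}\label{hbound}
|\partial_q^i\partial_s^jh(q,s)(x)|\le C_{ij}(1+x)^j.
\end{equation}

\begin{lemma}\label{l.left}
Assume {\rm[C]}, {\rm[NS]} and {\rm[M$_2$]}. Then $Z_t\sim Ct^{-3/2}$, and
\[\mu^L-\mu_t^L=(\alpha_tu_t+\epsilon_t)\pi\s+O(e^{-ct}),\]
where the numbers $\alpha_t$ have a positive limit and $|\epsilon_t(x)|\le Cr(t)(1+x)^2$.
\end{lemma}

\begin{proof}
In (\ref{phi}), expand the integrand to second order for $x\le\sqrt t$, and bound it by $2|s|x$ for $x>\sqrt t$. For small $s$ with $\Re s\ge0$ this gives
\[|\varphi(s)-\sigma_t^2s^2/2|\le C|s|(1+t|s|^2)r(t).\]
Put $\phi:=\sqrt{2q}/\sigma_t$ and take $s=\Phi=\Phi(q)$. On $\mathcal C$ we have $|\Phi+\phi|\ge\Re\phi\ge c|q|^{1/2}$, so
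\[|\Phi-\phi|\le C(1+t|q|)r(t).\]
Let $\tilde h(s):=h(0,s)-h_0(0)-sh_1(0)$. By (\ref{hbound}), $|\partial_s\tilde h|\le C|s|(1+x)^2$ and $|\partial_q(h-h_0)|\le C|s|(1+x)$. Since $tr(t)\ge1$, it follows that on $\mathcal C$
\begin{equation}\label{hexp}
h(q,\Phi)=h_0(q)-c_0\Phi\hat V+\tilde h(\phi)+O\big(|q|^{1/2}(1+t|q|)r(t)(1+x)^2\big).
\end{equation}

We apply $I_t$ to each term. The first is exponentially small by (I1). By (I2) and (I3), $z_t:=-I_t[\Phi]\sim(2\pi\sigma^2t^3)^{-1/2}$. Writing $v=x-z$, we have
\[\tilde h(\phi)(x)=\int_{[0,x)}\big((\Phi_0-\phi)e^{-\phi v}-\Phi_0+\phi(1+\Phi_0v)\big)a_0(\dd z).\]
So (I3) gives
\[I_t[\tilde h(\phi)](x)=-(2\pi\sigma_t^2t^3)^{-1/2}\int_{[0,x)}\big(\Phi_0u_t(v)+u_t'(v)\big)a_0(\dd z)+O\big(e^{-ct}(1+x)\big).\]
Now $0\le u_t'(v)\le Cv^2/t$, and hence $|u_t((x-z)^+)-u_t(x)|\le Czx^2/t$. The last integral therefore equals $\Phi_0a_0(\RR_+)u_t(x)+O(x^2/t)$. Bounding the remainder in (\ref{hexp}) by (I2), we arrive at
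\[I_t[h(q,\Phi)](x)=z_t\Big(c_0\hat V(x)-\alpha_t'u_t(x)+O\big(r(t)(1+x)^2\big)\Big),\qquad\alpha_t'\to\Phi_0a_0(\RR_+)>0.\]
Since $W_q$ has mass $1$, the left marginal of $J_t$ is this function times $\pi\s$, up to $O(e^{-ct})$. By (\ref{ut}), $Z_t=z_t(c_0C_L+O(r(t)))$. Divide by $Z_t$, and use $r(t)\to0$ and $\hat V(x)\le C(1+x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.speed}]
{\it Step 1: the right marginal.} Assume [M$_2$], and put
\[F(q):=\big(h(q,\Phi(q))-h_0(q)-2\sigma^{-2}qh_2(q)\big)\pi\s.\]
The subtracted terms are analytic, so (\ref{master}) and (I1) give $J_t=I_t[F\otimes W_q]+O(e^{-ct})$. By (\ref{hbound}), $F(q)=-c_0C_L\Phi(q)\mu^L+O(|q|)$. Its mass $f(q):=F(q)(\RR_+)$ is thus asymptotic to a nonzero multiple of $q^{1/2}$. Decreasing $\varrho$ changes only exponentially small terms, so we may assume that $f\ne0$ on $\mathcal C\setminus\{0\}$. Define
\[L_q:=F(q)/f(q),\qquad\langle A\rangle:=I_t[fA]/I_t[f].\]
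The measures $L_q$ and $W_q$ have mass $1$ and bounded norm, and $W_0=\mu^R$. Up to exponentially small errors,
\begin{equation}\label{mix}
\mu_t=\langle L_q\otimes W_q\rangle,\qquad\mu_t^L=\langle L_q\rangle,\qquad\mu_t^R=\langle W_q\rangle.
\end{equation}
By (I2) and (I3),
\begin{equation}\label{moments}
\langle q\rangle\sim-\frac3{2t},\qquad\langle q^2\rangle\sim\frac{15}{4t^2},\qquad\langle O(|q|^j)\rangle=O(t^{-j}),\qquad\langle o(|q|^j)\rangle=o(t^{-j}).
\end{equation}
Since $W_q=\mu^R-\frac23q\xi^R+O(|q|^2)$, we obtain $t(\mu_t^R-\mu^R)\to\xi^R$ and
\begin{equation}\label{joint}
\|\mu_t-\mu_t^L\otimes\mu^R\|=O(1/t).
\end{equation}
By the Markov property,
\begin{equation}\label{markov}
Z_{t+1}/Z_t=e^\gamma\int\PP_y(T>1)\,\mu_t^R(\dd y),
\end{equation}
and this ratio tends to $1$ by (\ref{Z}). If $\xi^R$ were zero, the ratio would be $1+o(1/t)$, and so $\log Z_n=o(\log n)$. This contradicts $Z_n\sim Cn^{-3/2}$.

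\smallskip
{\it Step 2: proof of} (iii). Assume [M$_3$], and put $\kappa_3:=\int x^3\Pi\s(\dd x)$. Then $\varphi(s)=\sigma^2s^2/2-\kappa_3s^3/6+o(|s|^3)$, whence
\[\Phi^2-2\sigma^{-2}q=\frac{\kappa_3}{3\sigma^2}\Phi^3+o(|q|^{3/2}).\]
By Lemma \ref{l.mom}, $\pi\s$ has a third moment. By (\ref{hbound}),
\[\Big|h(q,s)-\sum_{j\le3}h_j(q)s^j\Big|\le C|s|^3(1+x)^3\min\{1,|s|(1+x)\},\]
which is $o(|s|^3)$ in $L^1(\pi\s)$, uniformly in $q$. Therefore
\[F(q)=-c_0C_L\Phi\,\mu^L+\Phi^3H\pi\s+o(|q|^{3/2}),\qquad H:=\frac{\sigma^2}2\partial_qh_1(0)+\frac{\kappa_3}{3\sigma^2}h_2(0)+h_3(0).\]
Division by $f(q)$ gives $L_q=\mu^L-\frac23q\xi^L+o(|q|)$, where
\begin{equation}\label{xiL}
\xi^L:=\frac3{\sigma^2c_0C_L}\Big(H\pi\s-\mu^L\int H\,\dd\pi\s\Big).
\end{equation}
As $x\to\infty$ we have $H(x)\sim-\Phi_0a_0(\RR_+)x^3/6$, whereas $\hat V(x)=O(x)$. The support of $\pi$ is unbounded, so $\xi^L\ne0$.

The first limit in (iii) now follows from (\ref{mix}) and (\ref{moments}). For the second, up to an exponentially small error,
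\begin{align*}
\mu_t-\mu_t^L\otimes\mu_t^R&=\big\langle(L_q-\mu^L)\otimes(W_q-\mu^R)\big\rangle-\langle L_q-\mu^L\rangle\otimes\langle W_q-\mu^R\rangle\\
&=\tfrac49\big(\langle q^2\rangle-\langle q\rangle^2\big)\,\xi^L\otimes\xi^R+o(t^{-2}).
\end{align*}
By (\ref{moments}), $\langle q^2\rangle-\langle q\rangle^2\sim3/(2t^2)$.

\smallskip
{\it Step 3: proof of} (i). The upper bounds follow from Lemma \ref{l.left}, (\ref{ut}) and (\ref{joint}). It remains to show that $\|\mu_t^L-\mu^L\|\ge cr(t)$. Under [M$_3$] we have $r(t)\asymp1/t$, and (iii) applies.

If [M$_3$] fails, then $tr(t)\to\infty$. For fixed $A$ we have $\int_{[0,A]}u_t\,\dd\pi\s=O(1/t)=o(r(t))$. So Lemma \ref{l.left} and (\ref{ut}) give
\[\liminf_{t\to\infty}\frac{(\mu^L-\mu_t^L)(A,\infty)}{r(t)}\ge c-C\int_{(A,\infty)}(1+x)^2\pi\s(\dd x),\]
with $c$ and $C$ independent of $A$. The right-hand side is positive for large $A$.

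\smallskip
{\it Step 4: proof of} (ii). Sufficiency is contained in (iii). Conversely, suppose that $\|\mu_t-\mu\|=O(1/t)$. It is enough to prove [M$_2$]: then (i) shows that $tr(t)$ is bounded, which is [M$_3$]. Note that (\ref{phi}) and (\ref{markov}) do not require [M$_2$].

We first check that $\hat V(x)\ge cx$ for large $x$. Under [C], the descending ladder height process under $\PP\s$ is not killed. By Vigon's formula \cite{Vi} (see \cite[Section XII.3]{Fe} for the compound Poisson case), the tail of its L\'evy measure at $x$ is a constant multiple of $\int\Pi\s(-\infty,-x-w)\,U(\dd w)$. For $x\ge1$ this is at most $Ce^{-\theta x}\LL U(\theta)$. So the ladder height has finite mean, and the elementary renewal theorem gives the bound.

By (\ref{Z}), (\ref{markov}) and our assumption, $Z_{n+1}/Z_n=1+O(1/n)$. Hence $Z_n\ge n^{-C}$ for large integers $n$. For $0\le s\le\theta$, use $e^{-\theta y}\one_{\{y>0\}}\le e^{-sy}$ in (\ref{J}) to obtain
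\[\mu_n^L(x,\infty)\le n^C\|\pi\s\|\,e^{-sx+n\varphi(s)}.\]
Suppose that $\varphi(s)=O(s^a)$ as $s\downarrow0$, for some $a\in[1,2)$. Take $s=n^{-1/a}$ and $x_n=n^{1/a}(\log n)^2$. Then $\mu_n^L(x_n,\infty)=o(1/n)$, and so $\mu^L(x_n,\infty)=O(1/n)$. Thus $\mu^L$ has all moments of order less than $a$. By the bound on $\hat V$ and Lemma \ref{l.mom}, [M$_j$] holds for all $j<a+1$.

Convexity of $\varphi$ allows us to apply this with $a=1$. We obtain [M$_{3/2}$], which by (\ref{phi}) implies $\varphi(s)=O(s^{3/2})$. A second application, with $a=3/2$, gives [M$_2$].
\end{proof}

\begin{proof}[Proof of Corollary \ref{c.exp}]
Here $\psi$ is finite to the right of $0$, and $\psi'(0+)=\EE X(1)<0$. So $\theta>0$ is an interior minimum, and [C] and all [M$_j$] hold. The function $\varphi$ is analytic near $0$ with a double zero, so $\Phi$ is an analytic function of $q^{1/2}$.

Choose $\eta>\theta$ with $\psi(\eta)<0$. Then $\PP(M>x)\le e^{-\eta x}$, so $\pi\s$ has an exponential moment. Hence $h(q,s)\pi\s$ is analytic near $(0,0)$, and the integrand in (\ref{master}) is a norm-convergent power series in $q^{1/2}$ near $0$. By (I1)--(I3), $t^{3/2}J_t$ has an asymptotic expansion in integer powers of $1/t$. Its leading term is a positive multiple of $\mu$. It remains to divide by the total mass.
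\end{proof}

\section{Examples}\label{s.ex}
The first example shows the different regimes within one family of queues. The second shows the role of the arithmetic assumptions, and the third checks the constants.

\begin{example}
{\it An {\rm M/G/1} queue with tempered Pareto service times.} Let $X$ be a compound Poisson process with jump measure
\[\Pi(\dd x)=\lambda e^{-x}x^{-1-\alpha}\one_{\{x>1\}}\dd x,\qquad\alpha>1,\]
drained at a constant rate $v>\int x\,\Pi(\dd x)$. Condition [NS] holds. We have $\psi(\eta)<\infty$ exactly for $\eta\le1$, and $\psi'(1-)=v_c-v$, where $v_c:=\lambda/(\alpha-1)$.

If $v<v_c$, then $\theta<1$ and Corollary \ref{c.exp} applies. If $v=v_c$, then $\theta=1$ and [C] holds. So $\|\mu_t-\mu\|\to0$ for every $\alpha>1$, and Theorem \ref{t.speed} gives
\[\|\mu_t-\mu\|\asymp\begin{cases}t^{-(\alpha-1)/2},&2<\alpha<3,\\ t^{-1}\log t,&\alpha=3,\\ t^{-1},&\alpha>3.\end{cases}\]
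In all three cases $\|\mu_t^R-\mu^R\|\asymp1/t$.

If $v>v_c$, then $\theta=1$ and [C] fails, so there is no joint limit. For spectrally positive input, $\LL U_q(b)$ is a fixed multiple of $(\varphi^{-1}(q)-b)/(q-\varphi(b))$, where $\varphi(s)=\psi(\theta-s)+\gamma$ for $s\ge0$. Since $\varphi^{-1}(\gamma)=\theta$, formula (\ref{CL}) shows that the fraction of $\mu_t^L$ escaping to infinity is
\[1-m=\frac{\theta\psi'(\theta-)}{\psi(\theta)}=\frac{v-v_c}\gamma.\]
\end{example}

\begin{example}
{\it Discrete service times.} The input of a stable M/D/1 queue satisfies [C], but it is periodic, so $\mu_t$ has no weak limit. If the service times take both of the values $1$ and $\sqrt2$ and no others, then $\GG=\RR$ and [NS] fails. In that case $\mu_t\to\mu$ weakly, while $\|\mu_t-\mu\|=2$ for all $t$.
\end{example}

\begin{example}
{\it Linear Brownian motion.} Let $X(t)=B(t)-t$, with $B$ a standard Brownian motion. By the reflection principle, $\mu_t$ has a density proportional to
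\[e^{-x-y}e^{-(x^2+y^2)/(2t)}\sinh(xy/t).\]
Thus $\mu^L=\mu^R$ is the Erlang(2) law found in \cite{MPR}, and
\[\xi^L(\dd x)=\xi^R(\dd x)=(3-x^2/2)\,xe^{-x}\,\dd x.\]
The dependence comes from the factor $\sinh(xy/t)/(xy/t)=1+x^2y^2/(6t^2)+\cdots$. After centering, it contributes $(x^2-6)(y^2-6)\mu(\dd x,\dd y)/(6t^2)$. This equals $\frac23t^{-2}\xi^L\otimes\xi^R$, in agreement with Theorem \ref{t.speed}(iii).
\end{example}

\end{document}
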